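\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[inline]{enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bZ}{\beta_{\bar Z}}
\newcommand{\bU}{\beta_{\bar U}}
\newcommand{\dmax}{d_{\max}}
\allowdisplaybreaks

\title{\bf Identifying and estimating local and interference effects under unmeasured spatial confounding on general networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papadogeorgou and Samanta proposed a spatial model with interference and with unmeasured confounding at the local and the neighborhood level. They stated that its parameters are identifiable on a growing ring, and conjectured the same for other networks. We settle the question for every finite weighted network. The interference effect is generically identifiable if and only if the row-normalized adjacency matrix has at least four distinct eigenvalues. The local effect is generically identifiable if and only if, in addition, the degrees are not all equal. On the ring, two models with local effects of opposite signs can produce the same distribution of the data, so the original statement needs a correction. Under the eigenvalue condition, we determine all parameter values at which either effect is not identifiable. We extend the analysis to nonlinear, unit-specific responses and to different networks for interference, confounder and exposure. Finally, for one realization of a connected network with $n$ units and bounded degrees $d_i$, the minimax mean squared error is of order $1/n$ for the interference effect, and of order $1/\{1+\sum_i(d_i-\bar d)^2\}$ for the local effect.
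\end{abstract}

\section{Introduction}

Studies of air pollution and health usually compare geographical areas whose exposures were not randomized. Pollutants cross the borders of these areas, so that emissions in one county can affect mortality in the next. The social and environmental conditions that influence both emissions and mortality cross borders too, and some of them are never recorded. An association between a county's outcome and its neighbors' exposure can therefore be due to interference, to confounding, or to both. We study when the data can tell these explanations apart.

A growing literature uses the spatial structure of an unmeasured confounder to adjust for it \citep[see][]{reich2021}. Without interference, \citet{schnell2020} modeled the confounder and the exposure as a joint conditional autoregression, and obtained identifiability on a ring whose size tends to infinity. \citet{guan2023} studied related models in the spectral domain. \citet{tang2026} extended the ring result to finite networks. They showed that, for a spatially dependent confounder, it suffices that one connected component has either unequal degrees or three distinct adjacency eigenvalues. They left the extension to interference as an open question.

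Less is known when interference is present. \citet{giffin2021} use an instrument, \citet{khot2025} reconstruct a substitute confounder from the treatments, and \citet{ogunsola2026} estimate direct effects using propensity scores. The work closest to ours is \citet{ps2023}, henceforth PS. They added the neighborhood averages of the exposure and of the confounder to the model of \citet{schnell2020}. Their Theorem~1 states that, on a ring with $n\to\infty$ units, all parameters are identifiable whenever spatial confounding is present. They conjectured that this extends to networks with enough pairs of locations at different distances.

This paper makes the following contributions.
\begin{enumerate*}[label=(\alph*)]
\item We show that the local effect is not always identifiable on the ring, whatever its size (Section~\ref{sec:ring}).
\item On every finite network with at least four distinct eigenvalues, we give necessary and sufficient conditions on the parameters for each effect to be identifiable (Theorem~\ref{thm:main}).
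\item We show that with fewer eigenvalues both effects are unidentifiable at almost every parameter value (Theorem~\ref{thm:few}). Together, these results resolve the conjecture of PS and the question of \citet{tang2026}.
\item We allow for asymmetric interference, three different neighborhood structures, and arbitrary continuous response functions (Theorem~\ref{thm:general}).
\item We find the minimax rates for both effects from a single network, and show that the local effect can be consistently estimated exactly when the total dispersion of the degrees diverges (Theorem~\ref{thm:rates}).
\end{enumerate*}

Several of our tools have precedents. Learning the confounder's spatial parameter from the distribution of the exposure is due to \citet{schnell2020}. Diagonalizing the model follows \citet{guan2023} and \citet{tang2026}, and the latter also use unequal degrees to isolate the error variance. In models of peer effects, \citet{bramoulle2009} obtained identification from the linear independence of powers of the network matrix and from intransitive triads, and our network conditions are of the same type. In those models, \citet{hayes2024} and \citet{wang2025} have studied parameters that are identifiable but hard or impossible to estimate.

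\section{Local and interference effects with an unmeasured spatial confounder}

\subsection{The network and the model}

Let $A$ be a known symmetric $n\times n$ matrix with nonnegative entries, zero diagonal, and positive degrees $d_i=\sum_jA_{ij}$. The network need not be connected. Write $\bar d$ for the average degree, and call the network \emph{regular} if all degrees are equal. Set $D=\mathrm{diag}(d_1,\dots,d_n)$ and $W=D^{-1}A$. The neighborhood averages of the exposure $\bm Z$ and the unmeasured confounder $\bm U$ are $\overline{\bm Z}=W\bm Z$ and $\overline{\bm U}=W\bm U$.

The matrix $W$ is similar to the symmetric matrix $S=D^{1/2}WD^{-1/2}$. Let $\Lambda\subset[-1,1]$ be the set of its eigenvalues, and $m$ the number of distinct ones. Since $W\bm 1=\bm 1$ and $W$ has zero trace, $\Lambda$ contains $1$ and a negative number. The model of PS without measured covariates is as follows.

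\begin{assumption}\label{ass:UZ}
The confounder and the exposure satisfy
\[
\begin{pmatrix}\bm U\\ \bm Z\end{pmatrix}\sim
N_{2n}\left(\begin{pmatrix}\bm 0\\ \gamma_0\bm 1\end{pmatrix},
\begin{pmatrix}G&Q\\Q&H\end{pmatrix}^{-1}\right),
\]
where $G=\tau_U^2(D-\phi_UA)$, $H=\tau_Z^2(D-\phi_ZA)$, and $Q$ is diagonal with $Q_{ii}=-\rho\sqrt{G_{ii}H_{ii}}$.
\end{assumption}

\begin{assumption}\label{ass:Y}
The potential outcomes are
\[
Y_i(z,\overline z)=\beta_0+\beta_Zz+\bZ\overline z+U_i+\bU\overline U_i+\epsilon_i(z,\overline z).
\]
We observe $\bm Z$ and $Y_i=Y_i(Z_i,\overline Z_i)$. Given $(\bm U,\bm Z)$, the errors of the observed outcomes are independent $N(0,\sigma_Y^2)$ variables.
\end{assumption}

The \emph{local effect} is $\beta_Z$ and the \emph{interference effect} is $\bZ$. As in PS, the unit coefficient of $U_i$ fixes the scale and sign of the confounder. Let
\[
\theta=(\beta_Z,\bZ,\bU,\rho,\tau_U,\phi_U,\tau_Z,\phi_Z,\sigma_Y^2)
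\]
range over the open set $\Theta$ on which $\tau_U,\tau_Z,\sigma_Y^2>0$ and the joint precision matrix is positive definite. The prior of PS also imposes $0<\phi_U<1$ and $-1<\phi_Z<\phi_U$, and we denote this subset by $\Theta_+$.

Whatever $\theta$ is, the intercepts $(\beta_0,\gamma_0)$ allow the constant means of $\bm Z$ and $\bm Y$ to take any values. Hence, two values $\theta,\theta'$ can produce the same distribution of $(\bm Z,\bm Y)$ exactly when they produce the same covariance matrix. We then call them \emph{equivalent}. A parameter is \emph{identifiable at $\theta$} if it takes the same value at all $\theta'\in\Theta$ equivalent to $\theta$.

\subsection{Two indistinguishable models on the ring}\label{sec:ring}

Consider a ring of any size $n\geq3$, so that $D=2I$. Fix $\phi_U=1/2$, $\phi_Z=\rho=1/4$, $\tau_Z=1$ and any $\bZ$, and complete the parameter in the following two ways.
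\begin{center}
\begin{tabular}{lcccc}
\toprule
&$\beta_Z$&$\bU$&$\tau_U$&$\sigma_Y^2$\\ \midrule
Model 1&$1/8$&$1/4$&$1$&$2$\\
Model 2&$-1/8$&$-1/8$&$1/2$&$1/2$\\ \bottomrule
\end{tabular}
\end{center}
Both lie in $\Theta_+$. With zero intercepts and $B=I-W/2$, Lemma~\ref{lem:law} in the Supplement shows that both give
\begin{align*}
\Var(\bm Z)^{-1}&=2I-\tfrac12W-\tfrac18B^{-1},\\
\E(\bm Y\mid\bm Z)&=\bZ W\bm Z+\tfrac38B^{-1}\bm Z,\\
\Var(\bm Y\mid\bm Z)&=\tfrac54I+\tfrac18B+\tfrac98B^{-1}.
\end{align*}
The exposure is locally harmful in one model and locally protective in the other, and the data have the same distribution under both.

Theorem~1 of PS therefore does not hold as stated. Its proof treats the ratio of the conditional outcome covariances at distances two and one as a one-to-one function of $\bU$, but the two models share this ratio. It also treats $\bm Z$, $W\bm Z$, $G^{-1}\bm Z$ and $WG^{-1}\bm Z$ as linearly independent, but $(I-\phi_UW)G^{-1}=I/(2\tau_U^2)$ on the ring. The conclusion of PS about the interference effect is correct, and we will see that it already holds for $n\geq6$.

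\section{Identifiability on an arbitrary finite network}

In Section~\ref{sec:four} we show that, under spatial confounding, the construction behind the example is the only obstacle to identification when $m\geq4$. Section~\ref{sec:few} treats the remaining networks, and Section~\ref{sec:general} relaxes the model. All proofs are in the Supplement.

\subsection{Networks with at least four distinct eigenvalues}\label{sec:four}

Suppose that $\phi_U\neq0$ and $\kappa=1+2\bU/\phi_U\neq0$. We define the \emph{twin} $\theta^\dagger$ of $\theta$ by keeping $\bZ,\phi_U,\tau_Z,\phi_Z$ and setting
\begin{equation}\label{eq:twin}
\begin{gathered}
\bU^\dagger=-\frac{\bU}{\kappa},\qquad
\tau_U^\dagger=\frac{\tau_U}{|\kappa|},\qquad
\rho^\dagger=\rho\,\mathrm{sign}(\kappa),\\
\beta_Z^\dagger=\beta_Z-\frac{2\rho\tau_Z\bU}{\tau_U\phi_U},\qquad
\sigma_Y^{2\dagger}=\sigma_Y^2-\frac{4\bU(\bU+\phi_U)}{\bar d\,\tau_U^2\phi_U^2}.
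\end{gathered}
\end{equation}
Model 2 above is the twin of Model 1.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:UZ} and~\ref{ass:Y} hold on a network with $m\geq4$. Then the distribution of $(\bm Z,\bm Y)$ determines whether $\rho\phi_U=0$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $\rho\phi_U\neq0$, all nine parameters are identifiable at $\theta$ unless
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item $\bU=-\phi_U$, or
\item the network is regular, $\bU\notin\{0,-\phi_U/2\}$, and $4\bU(\bU+\phi_U)<\bar d\,\sigma_Y^2\tau_U^2\phi_U^2$.
\end{enumerate}
Under (T1) or (T2), the values equivalent to $\theta$ are exactly $\theta$ and $\theta^\dagger$. In that case $\bZ$ is identifiable, and exactly two values of $\beta_Z$ agree with the distribution of the data.
\item If $\rho=0$ and $\phi_U\neq0$, both $\beta_Z$ and $\bZ$ are identifiable.
\item If $\phi_U=0$, then $\beta_Z$ is not identifiable, and $\bZ$ is identifiable if and only if $\bU=0$.
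\end{enumerate}
\end{theorem}

The condition $m\geq4$ says that $I,W,W^2,W^3$ are linearly independent. It holds as soon as the shortest path between some two units has three edges, because the entry of $W^j$ for units at distance $r$ is zero if $j<r$ and positive if $j=r$. It therefore covers rings with $n\geq6$, lines with $n\geq4$, and typical maps of counties. It also holds for fully connected blocks of at least three different sizes.

The proof shows which features of the data carry the information. The exposure alone determines $\phi_U$ and $|\rho|$. The regression of $\bm Y$ on $\bm Z$ then determines $\bZ$, but it mixes $\beta_Z$ with a bias due to neighborhood confounding. The covariance of the regression residuals gives the magnitude of this bias. Its sign is tied to the error variance $\sigma_Y^2$, and unequal degrees are what separates $\sigma_Y^2$ from the variance due to the confounder.

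Three further consequences of the proof are worth recording.
\begin{enumerate*}[label=(\alph*)]
\item The positive statements use only two moments of the errors. When $\rho\phi_U\neq0$, the identification of $\bZ$ does not use $\Var(\bm Y\mid\bm Z)$ at all, so it survives arbitrary spatial dependence among the errors.
\item The twin has the same $\phi_U$ and $\phi_Z$, so parts (a) and (b) are unchanged on $\Theta_+$. They are also unchanged if measured covariates enter the exposure and outcome models linearly, as in PS. The covariance matrix is then the same, and $\beta_0$ and the outcome coefficients of the covariates absorb the change in $\beta_Z\E(\bm Z)$.
\item If $\phi_U>0$ and $\bU>0$, then $\bU^\dagger<0$. Hence, on $\Theta_+\cap\{\bU\geq0\}$, all parameters are identifiable whenever $\rho\neq0$ and $m\geq4$. Assuming that the confounder acts in the same direction locally and in the neighborhood thus restores the full conclusion of PS, at finite $n$ and far beyond the ring.
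\end{enumerate*}

\subsection{Paired data and other networks with few eigenvalues}\label{sec:few}

Networks with $m\leq3$ include collections of pairs, fully connected blocks of one or two sizes, stars, and rings with at most five units.

\begin{theorem}\label{thm:few}
Suppose that Assumptions~\ref{ass:UZ} and~\ref{ass:Y} hold on a network with $m\leq3$. At Lebesgue-almost every $\theta\in\Theta$, neither $\beta_Z$ nor $\bZ$ is identifiable. If the parameter space is reduced to $\Theta_+$, both remain unidentifiable on a set of positive measure.
\end{theorem}

Condition (T1) describes a null set, whereas on a regular network (T2) describes a nonempty open set. The two theorems therefore give a complete answer for generic parameters.

\begin{corollary}
The interference effect is identifiable at almost every $\theta\in\Theta$ if and only if $m\geq4$. The local effect is identifiable at almost every $\theta\in\Theta$ if and only if $m\geq4$ and the network is not regular. The latter condition is also necessary and sufficient for the whole vector $\theta$.
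\end{corollary}

In the model of \citet{tang2026}, where $\bZ$ and $\bU$ are known to be zero, a connected network needs three eigenvalues \emph{or} unequal degrees. With the two neighborhood terms, it needs four eigenvalues \emph{and} unequal degrees.

\subsection{Different neighborhood structures and nonlinear responses}\label{sec:general}

The data analysis of PS uses different radii for the confounder and the exposure, and splines for the response. We now allow for both features. Let $A$ be any nonnegative matrix with zero diagonal and positive row sums, not necessarily symmetric, and let $W$ be its row-normalized version. Let $A_G$ and $A_H$ be symmetric matrices of the same kind, with degree matrices $D_G$ and $D_H$. Set $W_G=D_G^{-1}A_G$ and $r_i=\{(D_H)_{ii}/(D_G)_{ii}\}^{1/2}$.

\begin{assumption}\label{ass:general}
Assumption~\ref{ass:UZ} holds with $G=\tau_U^2(D_G-\phi_UA_G)$ and $H=\tau_Z^2(D_H-\phi_ZA_H)$, where $\phi_U$ is restricted to $(0,1)$. Assumption~\ref{ass:Y} holds with $\beta_0+\beta_Zz+\bZ\overline z$ replaced by $f_i(z,\overline z)$, for unknown continuous functions $f_1,\dots,f_n$. There are units $i,j$ in the same component of $A_G$ such that neither $i$ nor any $A_G$-neighbor of $i$ is equal to $j$ or is an $A_H$-neighbor of $j$.
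\end{assumption}

Call a unit $i$ \emph{intransitive} if there are units $l$ and $j\neq i$ with $A_{il}>0$, $(A_G)_{lj}>0$ and $A_{ij}=(A_G)_{ij}=0$. When the three networks coincide, one pair of units at distance three provides both an intransitive unit and the pair required in Assumption~\ref{ass:general}.

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass:general} holds and $\rho\neq0$.
\begin{enumerate}[label=(\alph*)]
\item If the rows of $W$ and $W_G$ differ at some intransitive unit, then $f_1,\dots,f_n$ and all other parameters are identifiable.
\item If $W=W_G$ and some unit is intransitive, the same conclusion holds unless (T1) or (T2) holds for the network $A_G$. Under (T1) or (T2), exactly one other model gives the same distribution. Its scalar parameters are those of the twin \eqref{eq:twin}, and its response functions are
\[
f_i^\dagger(z,\overline z)=f_i(z,\overline z)-\frac{2\rho\tau_Z\bU}{\tau_U\phi_U}\,r_i\,(z-\gamma_0).
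\]
\end{enumerate}
In both cases, all unit-level interference effects $f_i(z,\overline z')-f_i(z,\overline z)$ are identifiable.
\end{theorem}

If the responses are linear with a common slope $\beta_Z$, the second model in (b) is available only when $r_i$ is constant. Of course, unit-specific functions cannot be estimated from one observation per unit without further structure, and we now return to Assumptions~\ref{ass:UZ} and~\ref{ass:Y}.

\section{Estimating the effects from one realization of a spatial network}

Identifiability concerns the distribution of $(\bm Z,\bm Y)$, from which a spatial study has a single draw. One unit with an unusual degree is enough to rule out (T2), but we should not expect it to be enough for estimation. The relevant measure of irregularity turns out to be
\[
V=\sum_{i=1}^n(d_i-\bar d)^2 .
\]

Let $\Theta_0$ be the open set of parameters with $\tau_U,\tau_Z,\sigma_Y^2>0$, with $|\phi_U|,|\phi_Z|<1$, and with
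\[
\rho^2<(1-\phi_Ux)(1-\phi_Zx)\ \text{ for all }x\in[-1,1],\qquad \rho\,\phi_U(\bU+\phi_U)\neq0 .
\]
The first condition makes the model well defined on every network. The second places us in Theorem~\ref{thm:main}(a) and excludes (T1).

\begin{assumption}\label{ass:rates}
The network is connected, $A$ is binary, and all degrees are at most $\dmax$. The parameter lies in a known compact set $K\subset\Theta_0$ whose interior contains a point with $\bU=0$.
\end{assumption}

Our estimator matches a fixed number of quadratic moments. Let $\Sigma_\theta$ be the covariance matrix of $(D^{1/2}\bm Z,D^{1/2}\bm Y)$, with $n\times n$ blocks $\Sigma_{\theta,jl}$. Let $J$ be the orthogonal projection onto the complement of $D^{1/2}\bm 1$, and set $\bm X_1=JD^{1/2}\bm Z$ and $\bm X_2=JD^{1/2}\bm Y$, which removes the intercepts. Write $\|\cdot\|$ for the Frobenius norm, and $\Pi$ for the corresponding orthogonal projection onto the matrix space $\mathcal L=\mathrm{span}\{S^j,DS^j:0\leq j\leq7\}$. We take $\widehat\theta$ to be a measurable minimizer over $K$ of
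\begin{equation}\label{eq:crit}
\mathcal C(\theta)=\sum_{j,l=1}^2\big\|\Pi\big(\bm X_j\bm X_l^\top-\Sigma_{\theta,jl}\big)\big\|^2 .
\end{equation}

\begin{theorem}\label{thm:rates}
Suppose that Assumptions~\ref{ass:UZ}, \ref{ass:Y} and~\ref{ass:rates} hold, and that $n>\sum_{j=0}^6\dmax^j$.
\begin{enumerate}[label=(\alph*)]
\item Up to constants that depend only on $K$ and $\dmax$,
\[
\inf_{\widetilde\beta}\sup_{\theta\in K}\E(\widetilde\beta-\bZ)^2\asymp\frac1n,
\qquad
\inf_{\widetilde\beta}\sup_{\theta\in K}\E(\widetilde\beta-\beta_Z)^2\asymp\frac1{1+V},
\]
where the infima are over all estimators. The estimator $\widehat\theta$ attains both rates.
\item Along a sequence of networks with $n\to\infty$ and fixed $K$ and $\dmax$, some estimator of $\beta_Z$ is consistent at every $\theta\in K$ if and only if $V\to\infty$. If $V\to\infty$, then $\widehat\beta_Z-\beta_Z=O_p(n^{-1/2})$ at every fixed $\theta\in K$ with $\bU\neq0$.
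\end{enumerate}
\end{theorem}

On a map where two different degrees each occur at a fixed fraction of the units, $V\asymp n$ and both effects are estimable at the parametric rate. On a square lattice only the boundary is irregular, so $V\asymp\sqrt n$ and the minimax error for the local effect is of order $n^{-1/4}$. On a line, $V=2-4/n$. There the local effect is identifiable throughout $K$ for every $n\geq4$, and yet it has no estimator that is consistent throughout $K$.

The network simulations of PS use a line and report good performance, which does not conflict with this result. Their confounded scenarios have $\phi_U=0.6$, $\tau_U=\sigma_Y^2=1$ and $\bU\in\{0,0.5\}$. For the first value the twin coincides with the truth, and for the second it would need a negative error variance.

\section{Discussion}

In this model, the interference effect is easier to learn than the local effect. Under spatial confounding, it is identifiable on any network with four distinct eigenvalues, without any use of the outcome's covariance. The local effect depends on the assumed covariance of the outcome and on the irregularity of the network. On regular networks, twin values have the same likelihood, so a Bayesian analysis divides its mass between them according to the prior. On such networks, and on nearly regular ones, we suggest reporting the twin \eqref{eq:twin} of the fitted value whenever it is admissible, or justifying a sign restriction on $\bU$.

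Some questions remain. Theorem~\ref{thm:general} gives sufficient conditions on the three networks and does not classify all triples. Theorem~\ref{thm:rates} is limited to one network with bounded degrees. We have not treated units with undefined local exposure, which occur in the power plant study of PS. Finally, all of our results rest on the conditional autoregressive specification, and they do not show robustness to departures from it.

\begin{thebibliography}{99}
\bibitem[Bramoull\'e et~al.(2009)]{bramoulle2009}
Bramoull\'e, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. \emph{Journal of Econometrics} 150, 41--55.
\bibitem[Giffin et~al.(2021)]{giffin2021}
Giffin, A., Reich, B.~J., Yang, S. and Rappold, A.~G. (2021). Instrumental variables, spatial confounding and interference. arXiv:2103.00304.
\bibitem[Guan et~al.(2023)]{guan2023}
Guan, Y., Page, G.~L., Reich, B.~J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. \emph{Biometrika} 110, 699--719.
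\bibitem[Hayes and Levin(2024)]{hayes2024}
Hayes, A. and Levin, K. (2024). Peer effects in the linear-in-means model may be inestimable even when identified. arXiv:2410.10772.
\bibitem[Khot et~al.(2025)]{khot2025}
Khot, A., Oprescu, M., Schr\"oder, M., Kagawa, A. and Luo, X. (2025). Spatial deconfounder: Interference-aware deconfounding for spatial causal inference. arXiv:2510.08762.
\bibitem[Ogunsola and Johnson(2026)]{ogunsola2026}
Ogunsola, I. and Johnson, O. (2026). A unified framework for estimating direct causal effect under spatial confounding and interference, with the R package spaci. arXiv:2609.28799.
\bibitem[Papadogeorgou and Samanta(2023)]{ps2023}
Papadogeorgou, G. and Samanta, S. (2023). Spatial causal inference in the presence of unmeasured confounding and interference. arXiv:2303.08218.
\bibitem[Reich et~al.(2021)]{reich2021}
Reich, B.~J., Yang, S., Guan, Y., Giffin, A.~B., Miller, M.~J. and Rappold, A. (2021). A review of spatial causal inference methods for environmental and epidemiological applications. \emph{International Statistical Review} 89, 605--634.
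\bibitem[Schnell and Papadogeorgou(2020)]{schnell2020}
Schnell, P.~M. and Papadogeorgou, G. (2020). Mitigating unobserved spatial confounding when estimating the effect of supermarket access on cardiovascular disease deaths. \emph{Annals of Applied Statistics} 14, 2069--2095.
\bibitem[Tang et~al.(2026)]{tang2026}
Tang, T., Li, X. and Li, B. (2026). Identifiability of treatment effects with unobserved spatially varying confounders. arXiv:2602.23291.
\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Wang and Jadbabaie(2025)]{wang2025}
Wang, W.~W. and Jadbabaie, A. (2025). Weak identification in peer effects estimation. arXiv:2508.04897.
\end{thebibliography}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

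\section{The distribution of the observed data}

We abbreviate
\[
\phi=\phi_U,\quad b=\bU,\quad \sigma^2=\sigma_Y^2,\quad a=1/\tau_U,\quad k=\rho\tau_Z,\quad s=\bar d\sigma^2,
\]
and introduce the affine functions
\[
g(x)=1-\phi x,\quad h(x)=\tau_Z^2(1-\phi_Zx),\quad \ell(x)=a(1+bx),\quad \beta(x)=\beta_Z+\bZ x .
\]
Specifying $\theta$ is the same as specifying $k$, $\sigma^2>0$, and affine functions $g,h,\ell,\beta$ with $g(0)=1$, $h(0)>0$ and $\ell(0)>0$. Define
\[
p=h-k^2/g,\qquad \mu=\beta+k\ell/g,\qquad v=\ell^2/g,\qquad \omega=v+s .
\]
Primes always refer to a second parameter value $\theta'$. Since $W$ is diagonalizable, two functions of $W$ are equal exactly when the functions agree on $\Lambda$.

\begin{lemma}\label{lem:law}
The joint precision matrix is positive definite if and only if $g>0$ and $p>0$ on $\Lambda$. In that case, with zero intercepts,
\begin{equation}\label{eq:law}
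\Var(\bm Z)^{-1}=Dp(W),\quad
\E(\bm Y\mid\bm Z)=\mu(W)\bm Z,\quad
\Var(\bm Y\mid\bm Z)D=v(W)+\sigma^2D .
\end{equation}
Two parameter values give the same $\Var(\bm Y\mid\bm Z)$ if and only if
\begin{equation}\label{eq:vareq}
\omega=\omega'\text{ on }\Lambda,\quad\text{and either the network is regular or }\sigma^2=\sigma'^2 .
\end{equation}
They are equivalent if and only if, in addition, $p=p'$ and $\mu=\mu'$ on $\Lambda$.
\end{lemma}

\begin{proof}
We have $G=a^{-2}Dg(W)=a^{-2}D^{1/2}g(S)D^{1/2}$, $H=Dh(W)$ and $Q=-(k/a)D$. The Schur complement of $G$ is $H-QG^{-1}Q=Dp(W)=D^{1/2}p(S)D^{1/2}$. This gives the first claim and the precision matrix of $\bm Z$. Given $\bm Z$, the confounder has mean $-G^{-1}Q\bm Z=ak\,g(W)^{-1}\bm Z$ and covariance $G^{-1}=a^2g(W)^{-1}D^{-1}$. It enters the outcome as $a^{-1}\ell(W)\bm U$. Together with $D^{-1}W^\top=WD^{-1}$, this gives \eqref{eq:law}.

Equality of the conditional variances reads
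\[
\omega(W)-\omega'(W)+(\sigma^2-\sigma'^2)(D-\bar dI)=0,
\]
which follows from \eqref{eq:vareq}. Conversely, applying this matrix to $\bm 1$ shows that $(\sigma^2-\sigma'^2)(d_i-\bar d)$ does not depend on $i$. These numbers sum to zero, so they all vanish, and \eqref{eq:vareq} follows. The last claim is now immediate from \eqref{eq:law}.
\end{proof}

\paragraph{Partial fractions.}
When $\phi\neq0$, set $w=ab/\phi$ and $u=a+w$. Then $\ell=u-wg$, and
\begin{equation}\label{eq:pf}
p=h-\frac{k^2}{g},\qquad
\mu=(\beta_Z-kw)+\bZ x+\frac{ku}{g},\qquad
\omega=(s-2uw)+w^2g+\frac{u^2}{g}.
\end{equation}
Note that $u-w=a$ and $u+w=a\kappa$. In these coordinates the twin \eqref{eq:twin} is
\begin{equation}\label{eq:twin2}
(k^\dagger,u^\dagger,w^\dagger)=\mathrm{sign}(\kappa)\,(k,u,-w),\qquad
\beta_Z^\dagger=\beta_Z-2kw,\qquad s^\dagger=s-4uw .
\end{equation}
By \eqref{eq:pf}, it has the same functions $g,p,\mu,\omega$ as $\theta$.

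\paragraph{Divided differences.}
For three distinct points at which $g>0$, let $\Delta f=\sum_{j=1}^3f(x_j)/\prod_{l\neq j}(x_j-x_l)$. This vanishes exactly when $f$ agrees with an affine function at the three points. With $\pi_g=g(x_1)g(x_2)g(x_3)$, direct calculation gives, for every $\phi$,
\begin{equation}\label{eq:dd}
\Delta(1/g)=\phi^2/\pi_g,\qquad \Delta p=-k^2\phi^2/\pi_g,\qquad \Delta\omega=a^2(b+\phi)^2/\pi_g .
\end{equation}
In particular, if $\phi\neq0$, the functions $1,x,1/g$ are linearly independent on any three such points.

\begin{lemma}\label{lem:twin}
Let $m\geq3$ and $k\phi\neq0$. Suppose that $\phi'=\phi$, $k'^2=k^2$, $k'u'=ku$, and that \eqref{eq:vareq} holds. Then either $(k',u',w',s')=(k,u,w,s)$, or (T1) or (T2) holds and $(k',u',w',s')=(k^\dagger,u^\dagger,w^\dagger,s^\dagger)$. Conversely, under (T1) or (T2), the twin is well defined, has $s^\dagger>0$, and satisfies these conditions, and $kw\neq0$.
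\end{lemma}

\begin{proof}
Comparing the coefficients of $x$ and $1$ in $\omega=\omega'$ gives $w'^2=w^2$ and $s'-2u'w'=s-2uw$. With $e=k'/k\in\{-1,1\}$, we therefore have $(k',u',w')=e(k,u,\pm w)$.

If the sign is positive, which we may assume when $w=0$, then $a'=u'-w'=ea$. Hence $e=1$ and $s'=s$.

Otherwise $w\neq0$, $a'=ea\kappa$ and $s'=s-4uw$. Positivity of $a'$ and $s'$ holds exactly when $\kappa\neq0$, $e=\mathrm{sign}(\kappa)$ and $4uw<s$. The second part of \eqref{eq:vareq} holds exactly when the network is regular or $u=0$. Now $u=0$ is (T1), and it implies $w\neq0$, $\kappa=-1$ and $4uw<s$. On a regular network, the three conditions $w\neq0$, $\kappa\neq0$ and $4uw<s$ are (T2). This proves both directions.
\end{proof}

\section{Identifiability with at least four eigenvalues}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta'$ be equivalent to $\theta$, and take $\Delta$ at any three points of $\Lambda$. By \eqref{eq:dd}, $\Delta p=0$ if and only if $k\phi=0$. Hence $k\phi=0$ if and only if $k'\phi'=0$.

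(a) Multiplying $p=p'$ by $gg'$ gives
\[
(h-h')gg'=k^2g'-k'^2g\quad\text{on }\Lambda .
\]
Both sides have degree at most three and $m\geq4$, so this is an identity of polynomials. At $x=1/\phi$ it gives $g'(1/\phi)=0$, so $\phi'=\phi$. It then reduces to $(h-h')g=k^2-k'^2$, which forces $h'=h$ and $k'^2=k^2$. Comparing coefficients in $\mu=\mu'$ using \eqref{eq:pf}, we get
\[
\bZ'=\bZ,\qquad k'u'=ku,\qquad \beta_Z'-k'w'=\beta_Z-kw .
\]
By Lemma~\ref{lem:twin}, either $\theta'=\theta$, or (T1) or (T2) holds and $\theta'=\theta^\dagger$. Conversely, under (T1) or (T2), Lemmas~\ref{lem:law} and~\ref{lem:twin} show that $\theta^\dagger$ lies in $\Theta$ and is equivalent to $\theta$, and that $\beta_Z-\beta_Z^\dagger=2kw\neq0$.

(b) Here $k=0$, $\phi\neq0$ and $k'\phi'=0$. Suppose that $\phi'=0$. Then $\omega=\omega'$ gives $\ell^2=(\ell'^2+s'-s)g$ on $\Lambda$, and hence as polynomials. The cubic coefficient forces $b'=0$, so $\ell^2$ is a constant multiple of $g$. This is impossible, because $\ell^2$ is a nonzero polynomial of even degree and $g$ has degree one. Therefore $k'=0$, and $\mu=\mu'$ reads $\beta=\beta'$.

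(c) Here $g=1$. The function $p$ is affine and positive on $\Lambda$, whose convex hull contains $0$, so $p(0)>0$. For any $k'\neq k$, set $h'=p+k'^2$ and $\beta'=\beta+(k-k')\ell$, and keep $g,\ell,\sigma^2$. This is an equivalent point of $\Theta$. Its local effect differs by $(k-k')a\neq0$, and its interference effect differs by $(k-k')ab$.

It remains to show that $\bZ$ is identifiable if $b=0$. In this case $\omega$ is constant, so any equivalent $\theta'$ has $\Delta\omega'=0$, and $b'=-\phi'$ by \eqref{eq:dd}. Then $\omega'=a'^2g'+s'$, which is constant on $\Lambda$ only if $\phi'=0$. Thus $b'=\phi'=0$. The functions $\mu$ and $\mu'$ are then affine with slopes $\bZ$ and $\bZ'$, which must be equal.
\end{proof}

\section{Lack of identifiability with at most three eigenvalues}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
We use the following construction. Suppose that $g',\ell'$ are affine, with $g'(0)=1$ and $\ell'(0)>0$, and that $g'>0$ and $\ell'^2/g'=\ell^2/g$ on $\Lambda$. Suppose also that for some $k'$ there are affine functions $L_1,L_2$ with
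\begin{equation}\label{eq:L}
\frac{k^2}{g}-\frac{k'^2}{g'}=L_1,\qquad \frac{k\ell}{g}-\frac{k'\ell'}{g'}=L_2\qquad\text{on }\Lambda .
\end{equation}
Set $h'=h-L_1$, $\beta'=\beta+L_2$ and $\sigma'^2=\sigma^2$. On $\Lambda$ we have $h'=p+k'^2/g'>0$, so $h'(0)>0$. By Lemma~\ref{lem:law}, this defines a point $\theta'\in\Theta$ equivalent to $\theta$. Both effects change if the intercept and the slope of $L_2$ are nonzero.

\paragraph{Two eigenvalues.}
Let $\Lambda=\{1,\lambda\}$. Take $g'=g$, $\ell'=\ell$ and any $k'\neq k$. Every function on two points is affine, and interpolation gives
\[
L_2(x)=\frac{(k-k')a}{g(1)g(\lambda)}\big\{1-\phi(1+\lambda)-b\phi\lambda+(b+\phi)x\big\}.
\]
Both coefficients are nonzero outside a null set. If $\theta\in\Theta_+$ and $k'$ is close to $k$, then $\theta'\in\Theta_+$.

\paragraph{Three eigenvalues.}
Let $\Lambda=\{1,\lambda_2,\lambda_3\}$, and take $\Delta$ at these points. Define
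\[
\ell_0(x)=1+bx,\qquad t=\frac{2\Delta(g/\ell_0)}{\Delta(g/\ell_0^2)},\qquad \ell_1=\ell_0-t .
\]
Then $\Delta(g\ell_1^2/\ell_0^2)=\Delta g-2t\Delta(g/\ell_0)+t^2\Delta(g/\ell_0^2)=0$. Hence $g\ell_1^2/\ell_0^2$ agrees on $\Lambda$ with an affine function $g_1$. Let $\mathcal D$ be the determinant of the matrix whose columns are the values on $\Lambda$ of $xg$, $\ell_0$ and $\ell_0/\ell_1$. The quantities
\begin{equation}\label{eq:list}
b,\quad \phi,\quad b+\phi,\quad t,\quad \ell_1(0),\quad \ell_0(\lambda)\text{ and }\ell_1(\lambda)\text{ for }\lambda\in\Lambda,\quad\text{the slope of }g_1,\quad \mathcal D
\end{equation}
are rational functions of $(b,\phi)$.

We check that they are well defined and that none is identically zero. Fix $\phi\in(0,1)$, and let $\varepsilon=1+b=\ell_0(1)$ tend to zero. For $j=1,2$ we have $\Delta(g/\ell_0^j)=c_0\varepsilon^{-j}+O(1)$, where $c_0=g(1)/\{(1-\lambda_2)(1-\lambda_3)\}\neq0$. Thus $t=2\varepsilon+O(\varepsilon^2)$ and $\ell_1(1)=-\varepsilon+O(\varepsilon^2)$. The values of $\ell_0/\ell_1$ on $\Lambda$ tend to $(-1,1,1)$, and so $g_1\to g$. Also, $\mathcal D$ tends to a polynomial in $\phi$ whose value at $\phi=1$ is $(1-\lambda_2)(1-\lambda_3)(\lambda_3-\lambda_2)\neq0$. All quantities in \eqref{eq:list} are therefore nonzero when $\phi$ is close to one and $\varepsilon\neq0$ is small enough.

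Outside a null subset of $\Theta$, the number $k$ and all quantities in \eqref{eq:list} are consequently defined and nonzero. Fix such a $\theta$. Then $g_1>0$ on $\Lambda$, so $g_1(0)>0$. Set
\[
g'=g_1/g_1(0),\qquad \ell'=\pm a\ell_1/\sqrt{g_1(0)},
\]
with the sign that makes $\ell'(0)>0$. We have $\phi'\neq0$, and $\ell'^2/g'=\ell^2/g$ on $\Lambda$. Applying $\Delta$ to the latter gives $u'^2\Delta(1/g')=u^2\Delta(1/g)\neq0$. With $k'=ku'/u\neq0$, it follows that
\[
k'^2\Delta(1/g')=k^2\Delta(1/g),\qquad k'u'\Delta(1/g')=ku\,\Delta(1/g).
\]
Since $k\ell/g=ku/g-kw$, these equations say that \eqref{eq:L} holds for some affine $L_1,L_2$.

On $\Lambda$ we have $k'\ell'/g'=\xi ka\,\ell_0^2/(g\ell_1)$ for a constant $\xi\neq0$. As $\ell_0/\ell_1=1+t/\ell_1$, this gives
\[
\frac{L_2\,g}{ka}=(1-\xi)\ell_0-\xi t\,\frac{\ell_0}{\ell_1}\quad\text{on }\Lambda .
\]
If the intercept of $L_2$ were zero, this would be a nontrivial linear relation among $xg$, $\ell_0$ and $\ell_0/\ell_1$, contradicting $\mathcal D\neq0$. If the slope of $L_2$ were zero, then $1/\ell_1$ would agree with an affine function at three points. That is impossible, because $\ell_1$ has slope $b\neq0$. Hence both effects change.

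Finally, the definition of $\Theta_+$ does not involve $b$. Fix the other coordinates of a point in $\Theta_+$ and let $b\to-1$. Then $g'\to g$, $\ell'-\ell\to0$ and $u\to a(1-1/\phi)\neq0$. Hence $k'\to k$ and $h'\to h$, and $\theta'\in\Theta_+$ for all $b\neq-1$ close enough to $-1$. By Fubini's theorem, both effects are unidentifiable within $\Theta_+$ on a set of positive measure.
\end{proof}

\section{Identifiability under different neighborhood structures}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\Gamma=\mathrm{diag}(r_1,\dots,r_n)$ and $R=(I-\phi W_G)^{-1}=\sum_{j\geq0}\phi^jW_G^j$. Since $0<\phi<1$, the entries of $R$ are positive within each component of $A_G$. We have $G^{-1}=a^2RD_G^{-1}$ and $Q=-(k/a)D_G\Gamma$. As in Lemma~\ref{lem:law},
\begin{align*}
\Var(\bm Z)^{-1}&=H-k^2D_G\Gamma R\Gamma,\\
\E(Y_i\mid\bm Z)&=f_i(Z_i,\overline Z_i)+\big[k\ell(W)R\Gamma(\bm Z-\gamma_0\bm 1)\big]_i,\\
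\Var(\bm Y\mid\bm Z)&=\ell(W)RD_G^{-1}\ell(W)^\top+\sigma^2I .
\end{align*}
Consider a second, primed model with the same distribution. Clearly $\gamma_0'=\gamma_0$.

\paragraph{Information in the exposure.}
Take $i,j$ as in Assumption~\ref{ass:general}. If $l=i$ or $l$ is an $A_G$-neighbor of $i$, then $H_{lj}=H'_{lj}=0$. Hence $k'^2R'_{lj}=k^2R_{lj}>0$ for all such $l$. Since $R=I+\phi W_GR$ and $i\neq j$,
\[
\phi=\frac{k^2R_{ij}}{\sum_l(W_G)_{il}\,k^2R_{lj}},
\]
and the same formula holds in the primed model. Thus $\phi'=\phi$. It follows that $R'=R$, $k'^2=k^2$ and $H'=H$, and $H$ determines $\tau_Z$ and $\phi_Z$.

\paragraph{Information in the conditional mean.}
Write $k\ell-k'\ell'=\delta$, where $\delta(x)=\delta_0+\delta_1x$. The exposure has full support and the responses are continuous, so for every unit $i$ and every $\bm z\in\mathbb R^n$,
\begin{equation}\label{eq:fdiff}
f_i'(z_i,\overline z_i)-f_i(z_i,\overline z_i)=\big[\delta(W)R\Gamma(\bm z-\gamma_0\bm 1)\big]_i .
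\end{equation}
The right side is affine in $\bm z$, and the left side depends only on $(z_i,\overline z_i)$. Row $i$ of $\delta(W)R\Gamma$ is therefore of the form $\bm e_i^\top(\alpha_0I+\alpha_1W)$, where $\bm e_i$ is the $i$th coordinate vector. Multiplying on the right by $\Gamma^{-1}R^{-1}$ gives
\[
\bm e_i^\top(\delta_0I+\delta_1W)=\bm e_i^\top(\alpha_0I+\alpha_1W)\Gamma^{-1}(I-\phi W_G).
\]
Now let $i$ be intransitive, with $j$ as in that definition. Entry $j$ of this equation reads $0=-\alpha_1\phi\sum_lW_{il}r_l^{-1}(W_G)_{lj}$. The sum is positive, so $\alpha_1=0$. Entry $i$ then gives $\delta_0=\alpha_0/r_i$, and what remains is
\[
\delta_1\bm e_i^\top W=-\phi\delta_0\bm e_i^\top W_G .
\]
Summing the entries gives $\delta_1=-\phi\delta_0$. Therefore $\delta=\delta_0g$ and $\delta_0\bm e_i^\top(W-W_G)=0$.

(a) Choosing $i$ at which the rows differ, we get $\delta=0$. Then $ka=k'a'$, and since $|k'|=|k|$ and $a,a'>0$, we obtain $k'=k$ and $\ell'=\ell$. The map $\bm z\mapsto(z_i,\overline z_i)$ is onto $\mathbb R^2$ for every unit, so \eqref{eq:fdiff} gives $f_i'=f_i$ for all $i$. The conditional variance gives $\sigma'^2=\sigma^2$.

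(b) Since $k\ell=ku-kwg$, the identity $\delta=\delta_0g$ gives $k'u'=ku$ and $\delta_0=k'w'-kw$. For the intransitive unit, entry $(i,j)$ is positive in $W^2$ and zero in $I$ and $W$. Hence $I,W,W^2$ are linearly independent, and $m\geq3$. Because $W=W_G$, the conditional variance is the one in \eqref{eq:law} for the network $A_G$, so \eqref{eq:vareq} holds. Lemma~\ref{lem:twin} now leaves only the original scalar parameters, with $\delta_0=0$, and, under (T1) or (T2), their twin, with $\delta_0=-2kw$. As $\delta(W)R=\delta_0I$, equation \eqref{eq:fdiff} becomes $f_i'(z,\overline z)=f_i(z,\overline z)+\delta_0r_i(z-\gamma_0)$. Conversely, under (T1) or (T2), the twin with these response functions has the same exposure distribution, conditional mean and conditional variance as the original model.
\end{proof}

\section{Rates of estimation from a single network}

Throughout this section the assumptions of Theorem~\ref{thm:rates} hold. The letters $c$ and $C$ denote positive constants that depend only on $K$ and $\dmax$ and may change from line to line. Let $D_0=D-\bar dI$, so that $\|D_0\|^2=V$. By \eqref{eq:law},
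\begin{equation}\label{eq:Sigma}
\Sigma_\theta=\begin{pmatrix}F_1(S)&F_2(S)\\F_2(S)&F_3(S)+\sigma^2D_0\end{pmatrix},
\qquad F_1=\frac1p,\quad F_2=\frac\mu p,\quad F_3=\frac{\mu^2}{p}+\omega .
\end{equation}
For $\theta\in K$, the functions $g$ and $p$ lie in $[c,C]$ on $[-1,1]$, and $\mu$ and $\omega$ are bounded there. The factorization
\[
\Sigma_\theta=\begin{pmatrix}I&0\\\mu(S)&I\end{pmatrix}
\begin{pmatrix}p(S)^{-1}&0\\0&v(S)+\sigma^2D\end{pmatrix}
\begin{pmatrix}I&\mu(S)\\0&I\end{pmatrix}
\]
shows that the eigenvalues of $\Sigma_\theta$ lie in $[c,C]$.

\begin{lemma}\label{lem:stable}
Let $\theta,\theta'\in K$, and set $\eta=\|\Sigma_\theta-\Sigma_{\theta'}\|$. Then:
\begin{enumerate}[label=(\roman*)]
\item Each block $T$ of $\Sigma_\theta-\Sigma_{\theta'}$ satisfies $\|T\|\leq C\|\Pi T\|$.
\item $\sqrt V\,|\sigma^2-\sigma'^2|\leq C\eta$.
\item Each of $k^2$, $ku$, $u^2$, $w^2$, $\bZ$, $\beta_Z-kw$ and $s-2uw$ differs between $\theta$ and $\theta'$ by at most $C\eta/\sqrt n$.
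\end{enumerate}
\end{lemma}

\begin{proof}
The function $M=pg^2$ is a polynomial of degree at most three, with values in $[c,C]$ on $[-1,1]$. Since $pg$ and $\mu g$ are polynomials of degree at most two, the products
\[
F_1M=g^2,\qquad F_2M=(\mu g)g,\qquad F_3M=(\mu g)^2+\ell^2(pg)+sM
\]
are polynomials of degree at most four. Hence $P_j=(F_j-F_j')MM'$ is a polynomial of degree at most seven. Let $\Omega=(MM')(S)$, a symmetric matrix with eigenvalues in $[c,C]$. The block $T$ that corresponds to $F_j$ satisfies
\begin{equation}\label{eq:TO}
T\Omega=P_j(S)+\zeta D_0\Omega\in\mathcal L,
\end{equation}
where $\zeta=\sigma^2-\sigma'^2$ for $j=3$ and $\zeta=0$ otherwise.

(i) In the Frobenius inner product,
\[
c\|T\|^2\leq\langle T,T\Omega\rangle=\langle\Pi T,T\Omega\rangle\leq C\|\Pi T\|\,\|T\|.
\]

(ii) Take $j=3$ and $N=D^{-1/2}T\Omega D^{1/2}=P_3(W)+\zeta D_0(MM')(W)$, so that $\|N\|\leq C\eta$. The entries of $N$ vanish for units at distance greater than seven. Each row thus has at most $C$ nonzero entries, and $\|N\bm 1\|\leq C\|N\|$ by the Cauchy--Schwarz inequality. On the other hand,
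\[
N\bm 1=P_3(1)\bm 1+\zeta M(1)M'(1)D_0\bm 1 .
\]
The two terms are orthogonal, so $\|N\bm 1\|\geq c|\zeta|\sqrt V$.

(iii) By (ii) and \eqref{eq:TO}, $\|P_j(S)\|\leq C\eta$ for $j=1,2,3$. We claim that every polynomial $P(x)=\sum_{l=0}^7q_lx^l$ satisfies
\begin{equation}\label{eq:poly}
\|P(S)\|^2\geq cn\sum_{l=0}^7q_l^2 .
\end{equation}
The network is connected, and $n$ exceeds the size of any ball of radius six. Every unit $i$ therefore has units $i_0,\dots,i_7$ at distances $0,\dots,7$. The entry $(S^l)_{ii_r}$ is zero for $l<r$, is at least $\dmax^{-r}$ for $l=r$, and is always at most one in absolute value. The linear map from $(q_l)_l$ to $(P(S)_{ii_r})_r$ is thus triangular, and its inverse has norm at most $C$. So row $i$ of $P(S)$ has squared norm at least $c\sum_lq_l^2$, and summing over $i$ proves \eqref{eq:poly}.

It follows that $|F_j-F_j'|\leq C\eta/\sqrt n$ on all of $[-1,1]$. Since $p=1/F_1$, $\mu=F_2/F_1$ and $\omega=F_3-F_2^2/F_1$, the same bound holds for $|p-p'|$, $|\mu-\mu'|$ and $|\omega-\omega'|$.

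By \eqref{eq:dd}, the divided differences of $p$ at $(0,\frac13,\frac23)$ and at $(\frac13,\frac23,1)$ are bounded and bounded away from zero on $K$, and their ratio is $1-\phi$. Hence $|\phi-\phi'|\leq C\eta/\sqrt n$. The coefficients of $p,\mu,\omega$ in the basis $1,x,1/g$ are obtained from their values at $-1,0,1$ by inverting a $3\times3$ matrix. The inverse is a smooth function of $\phi$ on $0<|\phi|<1$, and so it is bounded and Lipschitz on the compact range of $\phi$. These coefficients therefore differ by at most $C\eta/\sqrt n$. By \eqref{eq:pf}, they include $-k^2$, $ku$, $u^2$, $\bZ$, $\beta_Z-kw$, $-\phi w^2$ and $s-2uw+w^2$. Since $|\phi|\geq c$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We first bound the error of $\widehat\theta$, and then show that no estimator does better.

\paragraph{Upper bounds.}
Let $\theta$ be the true value. The space $\mathcal L$ has an orthonormal basis with at most 16 elements. For each element $B$, the variable $\langle B,\bm X_j\bm X_l^\top\rangle=\bm X_j^\top B\bm X_l$ is a quadratic form in a centered Gaussian vector whose covariance has bounded operator norm. Its variance is thus at most $C\|B\|^2=C$. Its mean is $\langle B,J\Sigma_{\theta,jl}J\rangle$. This differs from $\langle B,\Sigma_{\theta,jl}\rangle$ by at most $C$, because $J\Sigma_{\theta,jl}J-\Sigma_{\theta,jl}$ has rank at most two and bounded operator norm. Hence the criterion \eqref{eq:crit} satisfies $\E\,\mathcal C(\theta)\leq C$. Using $\mathcal C(\widehat\theta)\leq\mathcal C(\theta)$, the triangle inequality and Lemma~\ref{lem:stable}(i), we obtain
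\[
\E\|\Sigma_{\widehat\theta}-\Sigma_\theta\|^2\leq C .
\]
By Lemma~\ref{lem:stable}(iii), each quantity listed there, including $\bZ$, is estimated with mean squared error at most $C/n$. By Lemma~\ref{lem:stable}(ii) and the boundedness of $K$, we have $\E(\widehat\sigma^2-\sigma^2)^2\leq C/(1+V)$. Now write
\[
\beta_Z=(\beta_Z-kw)+\frac{ku}{2u^2}\big\{\bar d\sigma^2-(s-2uw)\big\}.
\]
On $K$ all terms are bounded and $|u|=a|b+\phi|/|\phi|\geq c$. Since $1+V\leq Cn$, it follows that $\E(\widehat\beta_Z-\beta_Z)^2\leq C/(1+V)$.

If $V\to\infty$, then $\widehat\beta_Z$ is consistent, and hence so is $\widehat k\widehat w$. Moreover, $\widehat k^2\widehat w^2-k^2w^2=O_p(n^{-1/2})$. When $b\neq0$, the sum $\widehat k\widehat w+kw$ converges in probability to $2kw\neq0$. Dividing by it gives $\widehat k\widehat w-kw=O_p(n^{-1/2})$, and so $\widehat\beta_Z-\beta_Z=O_p(n^{-1/2})$.

\paragraph{Lower bounds.}
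Set the intercepts to zero. For $\theta,\theta'\in K$, the Kullback--Leibler divergence between the two distributions is $\mathrm{KL}=\frac12\sum_j(\nu_j-1-\log\nu_j)$, where the $\nu_j\in[c,C]$ are the eigenvalues of $\Sigma_{\theta'}^{-1/2}\Sigma_\theta\Sigma_{\theta'}^{-1/2}$. Hence
\[
\mathrm{KL}\leq C\sum_j(\nu_j-1)^2\leq C\|\Sigma_\theta-\Sigma_{\theta'}\|^2 .
\]
The two error probabilities of any test between two distributions sum to at least $\frac12e^{-\mathrm{KL}}$ \citep[Lemma~2.6]{tsybakov2009}. Consequently, if $\|\Sigma_\theta-\Sigma_{\theta'}\|$ is bounded, then under $\theta$ or under $\theta'$ any estimator of a parameter errs by at least half the gap between its two values, with probability bounded away from zero. We apply this to three pairs. Let $\theta_0$ be an interior point of $K$ with $b=0$.

For the interference effect, compare $\theta_0$ with the value obtained by adding $cn^{-1/2}$ to $\bZ$. By \eqref{eq:Sigma}, the covariance matrix changes by $O(n^{-1/2})$ in operator norm, and so by $O(1)$ in Frobenius norm. The minimax risk is therefore at least $c/n$.

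For the local effect, let $\theta$ agree with $\theta_0$ except that $b=c_1(1+V)^{-1/2}$. As $b\to0$, the twin \eqref{eq:twin} tends to $\theta_0$, uniformly in $\bar d\in[1,\dmax]$. Thus $\theta$ and $\theta^\dagger$ both lie in $K$ if the constant $c_1>0$ is small. They have the same functions $p,\mu,\omega$, so \eqref{eq:twin2} and \eqref{eq:Sigma} give
\[
\|\Sigma_\theta-\Sigma_{\theta^\dagger}\|=4|uw|\sqrt V/\bar d\leq C,
\qquad
|\beta_Z-\beta_Z^\dagger|=2|kw|\geq c(1+V)^{-1/2}.
\]
The minimax risk is at least $c/(1+V)$, which completes part (a).

Finally, suppose that $V$ does not tend to infinity. Pass to a subsequence along which $V$ is bounded and a fixed integer $d$ is a most frequent degree. At least $n/\dmax$ units have degree $d$, so $n(d-\bar d)^2\leq\dmax V$ and
\[
\|D-dI\|^2=V+n(d-\bar d)^2\leq(1+\dmax)V .
\]
Let $\theta$ agree with $\theta_0$ except for a fixed small $b\neq0$, and define $\theta^\dagger$ by \eqref{eq:twin} with $d$ in place of $\bar d$. These two points of $K$ do not depend on $n$, and they have different local effects. They share the functions $p$, $\mu$ and $v+d\sigma^2$. Their covariance matrices therefore differ only in the last block, by $(4uw/d)(D-dI)$, whose norm is bounded along the subsequence. No estimator of $\beta_Z$ can be consistent at both points, which completes part (b).
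\end{proof}

\end{document}
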